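# A sample size threshold for separating finite-memory sources by nonlinear autocorrelation of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind source separation (BSS) by nonlinear autocorrelation starts from a chosen nonlinearity and a chosen lag. We ask how many samples are needed when the number $n$ of sources is large and all of their temporal structure may be used. The mixtures are assumed exactly whitened. The sources are independent, with finite moments, no linear autocorrelation and a finite dependence range $T$. Their laws may vary with $n$. Let $e_k$ be the sum of the squared lagged cumulants of order $k$, assumed comparable across sources. Suppose that $\min_{k\ge3}n^{k/2}/e_k$ has growth exponent $\nu$ and that $T$ has a smaller exponent.

We prove that a polynomial-time algorithm, given the source cumulants of one order, recovers every source from $n^{\nu+\varepsilon}$ samples. Conversely, let the mixing be uniformly random and let the sources contain a fixed share of Gaussian noise. Then, with $n^{\nu-\varepsilon}$ samples, no polynomial of bounded degree estimates the fourth-order tensor of the mixing directions appreciably better than a constant.

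For a family of signals with Gaussian marginals and nonlinear autocorrelation of Hermite rank $q$, the threshold is $n^q/T$ when $T$ is polynomially below $n^{q/2}$. For Walsh-coded signals, whose samples are pairwise independent, it is $n^2/T^2$ when $T$ is polynomially below $n^{1/2}$.

**Keywords:** Blind source separation; Independent component analysis; Nonlinear autocorrelation; Sample complexity; Low-degree polynomials

## 1. Introduction

Blind source separation seeks $n$ independent signals of which only linear mixtures are observed. Every method relies on some property that mixing weakens. The usual ones are non-Gaussianity, which leads to independent component analysis (ICA) [8], linear autocorrelation [2] and changing variance [14,19].

Shi and Zhang [22] use the nonlinear autocorrelation $E\{G(y(t))G(y(t-\tau))\}$ of an output $y$. They prove fast local convergence of their FastNA algorithm when expectations are exact. They suggest $\tau=1$ from simulations, and they expect the form of $G$ to matter little. This leaves open how much a given nonlinear temporal structure is worth, and which statistic extracts that value.

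For large $n$, a natural measure is the number of samples needed by a polynomial-time algorithm. For independent samples with nonzero kurtosis, Auddy and Yuan [1] obtain about $n^2$, with a lower bound for low-degree polynomials. For a single non-Gaussian direction that first differs from a Gaussian at order $k$, the exponent is $k/2$ [12], as it is in single-index models [10]. A single sparse direction is easier to find [16]. Bi et al. [3] treat Gaussian sources whose variances change across a fixed number of environments. Temporal correlation is also known to help in learning Boolean functions [9]. Lagged cumulants have been used for BSS in fixed dimension [14,17]. None of these results covers general nonlinear dependence in time with many sources.

In this paper we show that, for sources of finite dependence range $T$, one formula gives the answer:

$$N^*=\min_{k\ge3}\frac{n^{k/2}}{e_k},\qquad e_k=\sum_{\tau_1,\dots,\tau_{k-1}}\operatorname{cum}\big(s(0),s(\tau_1),\dots,s(\tau_{k-1})\big)^2. \tag{1}$$

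Thus $e_k$ is the energy of the polyspectrum of order $k$. We assume exact whitening, no linear autocorrelation, comparable energies across sources, and $T$ polynomially smaller than $N^*$. No symmetry, conditional independence or parametric model is required.

Polynomially above $N^*$, an algorithm that is given the source cumulants of one order separates all sources in polynomial time. Polynomially below $N^*$, polynomials of bounded degree fail, provided that the mixing is uniformly random and the sources have a Gaussian component. Theorem 3 is the precise statement. Failure of low-degree polynomials is a standard form of evidence for computational hardness [21], but it is not an unconditional lower bound.

The main difficulty is that temporal dependence makes some entries of a sample cumulant tensor much noisier than others, in a basis that is unknown. We contract independent estimates along an expander graph of large girth, where these errors cannot accumulate. Tensor networks were used for estimation in [15,18], and multilinear estimators that need only second moments of the noise in [11]. The lower bound combines the method of Schramm and Wein [21] with an estimate for cumulants of a random orthogonal matrix. It allows all $n$ sources to be non-Gaussian processes.

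## 2. Nonlinear autocorrelation of any order for BSS

### 2.1. Objective function

As in [22], the sensor signals are taken to be whitened, so that

$$x(t)=As(t), \tag{2}$$

where $A$ is an unknown orthogonal matrix with columns $a_1,\dots,a_n$. Throughout, the sources are mutually independent, have zero mean and finite moments, and satisfy $E\{s_i(t)s_i(u)\}=1_{t=u}$. Second-order statistics therefore say nothing about $A$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm. Constants $C,c>0$ depend only on parameters declared fixed.

In Sections 2.1–2.3 the data are $M$ independent, identically distributed segments of $L$ samples each. Let $\psi_{i,k}\in(\mathbb R^L)^{\otimes k}$ be the cumulant tensor of order $k$ of one segment of source $i$.

A *template* is a symmetric tensor $K\in(\mathbb R^L)^{\otimes d}$ with $d\ge3$ and $\|K\|=1$. For $y(t)=w^{\mathrm T}x(t)$ it defines the objective

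$$\Psi(w)=\sum_{t_1,\dots,t_d}K(t_1,\dots,t_d)\operatorname{cum}\big(y(t_1),\dots,y(t_d)\big)=\sum_i\gamma_i(a_i^{\mathrm T}w)^d, \tag{3}$$

where $\gamma_i=\langle K,\psi_{i,d}\rangle$. If $K$ is supported on the permutations of $(t,t,t-\tau,t-\tau)$, then $\Psi$ is an affine function of the objective of [22] with $G(u)=u^2$.

### 2.2. Learning algorithm

Fix $d\ge3$, $0<\varepsilon\le1$ and $B\ge1$, and put $\delta=n^{-\varepsilon}$ and $\eta=\delta^{1/4}$. The algorithm receives $K$ and a level $\gamma>0$.

**Step 1 (cumulant estimates).** Divide the segments into $C\log n$ equal batches, and each batch into groups of $d$. For a group $X^{(1)},\dots,X^{(d)}\in\mathbb R^{n\times L}$, let $Y=\sum_j\omega^jX^{(j)}$, where $\omega$ is a primitive $d$th root of unity. Following Good [13], use the columns $Y_t$ to form

$$\frac1{d\gamma}\sum_{t_1,\dots,t_d}K(t_1,\dots,t_d)\,Y_{t_1}\otimes\dots\otimes Y_{t_d}. \tag{4}$$

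Let $\hat S$ be the average of (4) over a batch. Every use of $\hat S$ below takes a fresh batch.

**Step 2 (contraction).** There is $c_0=c_0(d)>0$ with the following property [4,5]. For every $g$ there are arbitrarily large $d$-regular graphs of girth at least $g$ in which each set $U$ of at most half the vertices has at least $c_0|U|$ outgoing edges. Put $m_0=(4d+4)/\varepsilon$ and choose $g$ with

$$g>m_0+\frac{dm_0+4}{c_0}+1,\qquad c_0g\ge2+\frac{2d^2}{\varepsilon}. \tag{5}$$

Fix such a graph $H$, with $h$ vertices, that has two edges at distance at least $g$. Its size does not depend on $n$.

Cut these two edges in the middle. This leaves four open legs at mutual distances at least $g-1$. The network remains connected. Indeed, the smaller side of a disconnection would have at most $2/c_0<g$ vertices, so it would be a forest, which has at least three outgoing edges.

Place a copy of $\hat S$ at each vertex, sum over the indices on the uncut edges, and take the real part. The result is a fourth-order tensor $\hat F$.

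**Step 3 (candidates).** As in random-contraction methods [20], contract two legs of $\hat F$ with a standard Gaussian matrix $\Gamma$. Let $Z$ be the symmetric part of the result. Generate $J=\lceil4/\varepsilon\rceil+2$ independent matrices $Z_1,\dots,Z_J$ in this way, each from a fresh $\hat F$.

Put $\phi(z)=\max(0,1-|z|/\eta)$. For all $\mu_1,\dots,\mu_J$ in the grid $\sqrt\delta\,\mathbb Z\cap[-\log n,\log n]$, add to a list a leading left singular vector of

$$\phi(Z_1-\mu_1I)\cdots\phi(Z_J-\mu_JI). \tag{6}$$

Perform this step $\lceil6\log n\rceil$ times.

**Step 4 (selection).** Take $C\log n$ further copies of $\hat S$. Give each candidate $w$ a score, equal to the absolute value of the median of $\operatorname{Re}\langle\hat S,w^{\otimes d}\rangle$ over these copies. Output the candidate $w$ of highest score, and delete all candidates $w'$ with $|w^{\mathrm T}w'|>1/(4B)$. Repeat while some score is at least $0.9$.

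The running time is polynomial in $n$, $L$ and $M$.

### 2.3. Sample size analysis of the proposed algorithm

Let $K_1$ be the $L\times L^{d-1}$ unfolding of $K$.

**Theorem 1.** *Suppose that:*

(a) *for some $M_0\ge1$, $\|\psi_{i,k}\|^2\le n^{k/2}/M_0$ for all $i$ and all $3\le k\le2d$;*

(b) *$\gamma\le\max_i|\gamma_i|\le B\gamma$;*

(c) *$M\gamma^2\ge\chi\,n^{d/2+2\varepsilon}$, where $\chi=1+\|K_1K_1^{\mathrm T}\|\sqrt{n/M_0}$.*

*Then, for large $n$ and with probability at least $1-n^{-2}$, each output lies within $Cn^{-\varepsilon/8}$ of $\pm a_i$ for a different $i$, and every $i$ with $|\gamma_i|\ge\gamma$ occurs. Moreover, if $K=\psi_{i,d}/\gamma$ for some $i$, then* (a) *implies*

$$\chi\le\frac{Cn^{d/2}}{\gamma^2M_0}. \tag{7}$$

Condition (a) says that one segment alone is not already above the threshold.

**Proof.** The algorithm is orthogonally equivariant in law, so we take $A=I$. Put $\beta_i=\gamma_i/\gamma$. We treat the four steps in turn.

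*Step 1.* Let $y_i\in\mathbb C^L$ be row $i$ of $Y$. The rows are independent. A cyclic shift of the $d$ copies of source $i$ shows that $y_i$ and $\omega y_i$ have the same law. By additivity, the joint cumulant of $p$ copies of $y_i$ and $p'$ copies of $\bar y_i$ is $d\psi_{i,p+p'}$ if $p\equiv p'\pmod d$, and is zero otherwise.

For $\alpha\in\{1,\dots,n\}^d$ put

$$\xi_\alpha=d^{-1}\langle K,y_{\alpha_1}\otimes\dots\otimes y_{\alpha_d}\rangle .$$

The preceding facts give $E\xi_{(i,\dots,i)}=\gamma_i$, and all other means vanish. They also show that $\xi_\alpha$ and $\xi_{\alpha'}$ are uncorrelated unless $\alpha'$ is a permutation of $\alpha$.

Let $u=u(\alpha)$ be the number of indices that occur exactly once in $\alpha$. By the moment–cumulant formula,

$$\operatorname{Var}\xi_\alpha=d^{-2}\sum_\pi\langle K,R_\pi K\rangle .$$

Here $\pi$ runs over partitions of the $d$ plain and $d$ conjugated factors. Each block involves one source and has equally many factors, say $p$, of each kind. The operator $R_\pi$ is the tensor product of the corresponding $L^p\times L^p$ matrices $d\psi_{i,2p}$.

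Let $b\ge u$ be the number of blocks with $p=1$. Each of them gives $dI$. By (a), the term of $\pi$ is at most $Cn^{(d-b)/2}$ in absolute value.

When $b=1$ we need a better bound. The term is then a constant times $\langle R',K_1^{\mathrm T}K_1\rangle$, where $R'$ is the product of the remaining blocks. Since $\|R'\|\le Cn^{(d-1)/2}M_0^{-1/2}$, the term is at most $C\chi n^{d/2-1}$. Hence

$$\operatorname{Var}\xi_\alpha\le Cn^{(d-u)/2}\ \text{ for all }u,\qquad \operatorname{Var}\xi_\alpha\le C\chi n^{d/2-1}\ \text{ if }u=1. \tag{8}$$

Conditions (a)–(c) give $M\ge n^{2\varepsilon}$, so each batch has at least $cM/\log n$ groups. Therefore $E\hat S=\sum_i\beta_ia_i^{\otimes d}$, and (c) gives, for large $n$ and all complex coefficients $c_\alpha$,

$$\operatorname{Var}\sum_\alpha c_\alpha\hat S_\alpha\le\sum_\alpha|c_\alpha|^2v(\alpha),\qquad v(\alpha)=\begin{cases}\delta n^{-u/2},&u\ne1,\\ \delta n^{-1},&u=1.\end{cases} \tag{9}$$

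To prove (7), take $\alpha=(j,i,\dots,i)$ with $j\ne i$, and put $z=K_1y_i^{\otimes(d-1)}$. Then $\operatorname{Var}\xi_\alpha=E\|z\|^2/d$ and $E\{zy_i^{\mathrm T}\}=d\gamma K_1K_1^{\mathrm T}$. The variables $\bar y_i(t)/\sqrt d$ are orthonormal, so Bessel's inequality and (8) give

$$\gamma^2\|K_1K_1^{\mathrm T}\|^2\le\operatorname{Var}\xi_\alpha\le C\chi n^{d/2-1}.$$

Thus $(\chi-1)^2\le C\chi\, n^{d/2}/(\gamma^2M_0)$. The ratio $n^{d/2}/(\gamma^2M_0)$ is at least one by (a), and (7) follows.

*Step 2.* The network is connected, so $E\hat F=\sum_i\beta_i^ha_i^{\otimes4}$. We claim that, for every $i$,

$$\sum_{(j_1,\dots,j_4)\text{ containing }i}\operatorname{Var}\hat F_{j_1j_2j_3j_4}\le C\delta. \tag{10}$$

A *colouring* assigns an index to every edge, including the open legs. Call a vertex *mixed* if it sees more than one colour. Give a constant colouring the weight $\delta$. Give any other colouring the product of $v(\alpha)$ over its mixed vertices, where $\alpha$ lists the colours at the vertex.

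Split each copy of $\hat S$ into its mean and its fluctuation, and expand the network. Terms with different sets of fluctuating vertices are orthogonal. Fix the colours on the open legs and at the fluctuating vertices. Because the mean is diagonal, at most one colouring then contributes, with a coefficient of modulus at most $B^h$.

Inequality (9) is an inequality between covariance matrices, so it passes to tensor products over independent vertices. The variance of an entry of $\hat F$ is therefore at most $C$ times the total weight of the colourings with those colours on the open legs. Weights are invariant under permutations of the colours. To prove (10), it suffices to show that the total weight of all colourings is at most $Cn\delta$.

Constant colourings contribute $n\delta$. Divide any other colouring into *pieces*, which are the maximal connected sets of edges of one colour. There are boundedly many such divisions, so fix one, with $m\ge1$ mixed vertices.

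A *leaf* of a piece is a vertex of $H$ at which the piece has exactly one edge. Charge each piece a factor $n$ for the choice of its colour, and a factor $n^{-1/2}$ for each leaf. The total weight of the division is at most the product of these charges, times $\delta^m$, times an extra $n^{-1/2}$ for each vertex with $u=1$.

Every piece is charged at most $n$. A piece without a cycle has at least two ends, each of which is a leaf or the outer end of an open leg. If such a piece has $f$ open legs, it is charged at most $n^{f/2}$.

Suppose first that $m\ge m_0$. Each vertex lies in at most $d$ pieces, so fewer than $2d$ pieces have more than $h/2$ vertices. Any other piece with a cycle has at least $g$ vertices, and at least $c_0g$ edges of $H$ leave its vertex set. Apart from the two cut edges, these start at mixed vertices of the piece. The piece therefore contains at least $(c_0g-2)/d$ mixed vertices. By (5), there are at most $d^2m/(c_0g-2)\le\varepsilon m/2$ such pieces. The total weight is at most

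$$n^{2d+\varepsilon m/2+2}\,\delta^m=n^{2d+2-\varepsilon m/2}\le1\le n\delta .$$

Now suppose that $m<m_0$. Delete the mixed vertices and the cut edges from $H$. By expansion, the components with at most $h/2$ vertices contain at most $(dm+4)/c_0$ vertices altogether. By (5), one component contains all but fewer than $g-1$ vertices. All edges that touch it belong to one main piece.

The edges outside the main piece form a forest, because the girth is at least $g$. Each tree of this forest contains at most one open leg. If the forest has $f$ open legs, the product of all charges is at most $n^{1+f/2}$.

Each tree with an open leg has another end. At that vertex, $d-1\ge2$ edges belong to the main piece and one does not, so $u=1$. These $f$ distinct vertices supply an extra factor $n^{-f/2}$. The total weight is at most $n\delta^m\le n\delta$, which proves (10).

*Step 3.* Fix $i$ with $|\beta_i|\ge1/2$. Put $P=a_ia_i^{\mathrm T}$, $Q=I-P$ and $\lambda=\beta_i^h\Gamma_{ii}$. Let $Z'$ be the matrix $QZQ$ computed with $\Gamma_{ii}$ set to zero. It is independent of $\lambda$. The difference $Z-Z'-\lambda P$ involves only entries of $\hat F-E\hat F$ with an index equal to $i$. So (10) gives

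$$E\|Z-Z'-\lambda P\|^2\le C\delta .$$

Let $\mu$ be the grid point nearest to $\lambda$. The variable $\lambda$ is Gaussian, with variance between two positive constants. Hence $E(\lambda-\mu)^2\le C\delta$, and $\mu$ falls in any given interval of length $2\eta$ with probability at most $C\eta$.

For symmetric matrices, $\|\phi(U)-\phi(V)\|\le\|U-V\|/\eta$. This follows by comparing entries between an eigenbasis of $U$ and an eigenbasis of $V$. With $R=Q\phi(Z'-\mu I)Q$ we obtain

$$E\|\phi(Z-\mu I)-P-R\|^2\le C\delta/\eta^2=C\eta^2,\qquad E\{R^2\}\preceq C\eta I .$$

For the $J$ independent copies, $\prod_j(P+R_j)=P+R_1\cdots R_J$, and

$$E\|R_1\cdots R_J\|^2\le n(C\eta)^J\le C\eta^2 .$$

All factors have operator norm at most one. By telescoping, the product (6) at these grid points has mean squared distance at most $C\eta^2$ from $P$.

One round therefore gives a candidate within $C\eta$ of $\pm a_i$ with probability at least $1/2$. Call such a candidate *good* for $i$. After all rounds, every $i$ with $|\beta_i|\ge1/2$ has a good candidate, except with probability $n^{-3}$.

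*Step 4.* By (9), $\langle\hat S,w^{\otimes d}\rangle$ has variance at most $\delta$ for each unit vector $w$. The list has polynomial size. Except with probability $n^{-3}$, all scores are thus within $2\sqrt\delta$ of $|\sum_j\beta_jw_j^d|$.

Assume inductively that the outputs so far are within $C\sqrt\eta$ of $\pm a_j$ for $j$ in a set $\mathcal I$. Then the remaining candidates satisfy $|\beta_jw_j|\le1/2$ for $j\in\mathcal I$. No good candidate for an index outside $\mathcal I$ has been deleted.

Let $w$ be the next output. Since $d\ge3$,

$$0.8\le\Big|\sum_j\beta_jw_j^d\Big|\le\max_j|\beta_jw_j| .$$

The maximum is attained at some $j\notin\mathcal I$ with $|\beta_j|\ge0.8$. A good candidate for $j$ scores at least $|\beta_j|-C\eta$, and $w$ scores no less. Hence $|w_j|\ge1-C\eta$, which continues the induction with the same constant. The procedure cannot stop while an index with $|\beta_j|\ge1$ is missing. □

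### 2.4. Lower bound for low-degree algorithms

We now allow arbitrary dependence in time. Let $X\in\mathbb R^{n\times N}$ be the whole record, and let $\psi^N_{i,k}$ be the cumulant tensor of $(s_i(1),\dots,s_i(N))$. The columns of $A$, up to order and sign, are encoded by

$$F=\sum_ia_i^{\otimes4}.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Suppose that:*

(a) *$A$ is uniform on the orthogonal group and independent of the sources;*

(b) *$s_i=s_i'+\sigma\zeta_i$ with $\sigma>0$, where the $\zeta_i(t)$ are independent standard Gaussian variables, independent of all $s_j'$;*

(c) *$3\le D\le n/2-4$ and*

$$\theta:=\max_i\max_{3\le k\le D}\Big(\frac{D^{C_0}}{\sigma^4n}\Big)^{k/2}\|\psi^N_{i,k}\|^2\le1 .$$

*Then every tensor-valued polynomial $f$ of degree at most $D$ satisfies*

$$E\|f(X)-F\|^2\ge E\|F-EF\|^2-\theta. \tag{11}$$

The polynomial may depend on the source laws. The error of the constant estimate is $E\|F-EF\|^2=n-3n/(n+2)$. Knowing even one column would reduce it by about one.

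The proof rests on the following lemma. Its recursion is a version for cumulants of the orthogonality relations used for moments in [7].

**Lemma 1.** *Let $A$ be uniform on the orthogonal group. Let $U_0,\dots,U_r$ be tensor products of its columns, with $m\le\ell\le n/2$ factors in total. Join two of them if they contain a common column, and let $p$ be the number of connected components. Then*

$$\|\operatorname{cum}(U_0,\dots,U_r)\|\le(4\ell)^{m/2+r}\,n^{1-p-m/4}. \tag{12}$$

**Proof.** We use induction on $m+r$. An empty product is the constant $1$. If one occurs, the cumulant is $1$ for $r=0$ and $0$ otherwise, so (12) holds.

Otherwise write $U_0=a_i\otimes U'$, and call the cumulant $\kappa$. For $j\ne i$, let $\partial_j$ be differentiation along the rotation with $\partial_ja_i=a_j$ and $\partial_ja_j=-a_i$, which fixes the other columns. Invariance of the measure gives, for any polynomial tensor $V$,

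$$\operatorname{cum}(\partial_jV,U_1,\dots,U_r)+\sum_{b=1}^r\operatorname{cum}\big(V\otimes\partial_jU_b,\,(U_{b'})_{b'\ne0,b}\big)=0, \tag{13}$$

with the legs kept in their original order. To verify this entrywise, divide $E\,\partial_j(Ve^{\sum_bz_bU_b})=0$ by $Ee^{\sum_bz_bU_b}$ and take the coefficient of $z_1\cdots z_r$.

Put $V=a_j\otimes U'$ and sum over $j\ne i$. For every column $a_l$,

$$\sum_{j\ne i}a_j\otimes\partial_ja_l=1_{l=i}\,I-a_l\otimes a_i .$$

Thus $(n-1)\kappa$ is a sum over the $m-1$ factors other than the leading $a_i$. Each factor $a_l$ gives an *exchange* term, in which it changes place with that $a_i$. If $l=i$, it also gives a *contraction* term, in which the pair is replaced by $I$. If the factor lies in $U_b$ with $b\ge1$, then $U_0$ and $U_b$ are merged in these terms.

Let $W=(4\ell)^{m/2+r-1}n^{1-p-m/4}$. There are three kinds of term.

- An exchange inside $U_0$ permutes the legs of $\kappa$, so it has norm $\|\kappa\|$.
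- An exchange with another argument lowers $r$ by one and lowers $p$ by at most one. By induction its norm is at most $nW$.
- A contraction lowers $m$ by two and brings a factor $\|I\|=\sqrt n$. It does not lower $p$, because any arguments that it merges already shared a column. Its norm is also at most $nW$.

Hence $(n-m)\|\kappa\|\le2mnW$, and so $\|\kappa\|\le4\ell W$. □

**Proof of Theorem 2.** We first recall the argument of [21, Theorem 2.2]. Consider one entry of $F$ and the corresponding entry of $f$. For a multi-index $\alpha$, put $f_\alpha=E\,\partial^\alpha f(X)$. Let $\kappa_\alpha$ be the joint cumulant of $F$ and the entries of $X$ listed by $\alpha$.

The matrix $X$ is the sum of $As'$ and an independent Gaussian matrix with entries of variance $\sigma^2$, which is also independent of $A$. Apply Jensen's inequality to everything except this Gaussian matrix, and expand in Hermite polynomials. This gives the first of the relations

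$$E\{f^2\}\ge\sum_\alpha\frac{\sigma^{2|\alpha|}f_\alpha^2}{\alpha!},\qquad E\{Ff\}=\sum_\alpha\frac{\kappa_\alpha f_\alpha}{\alpha!}.$$

The second follows by comparing coefficients in the formal identity $E\{Fe^{\langle z,X\rangle}\}=E\{e^{\langle z,X\rangle}\}\sum_\alpha\kappa_\alpha z^\alpha/\alpha!$. Minimizing over each $f_\alpha$ and summing over the entries gives

$$E\|f-F\|^2\ge E\|F-EF\|^2-\sum_{k=1}^D\frac{\sigma^{-2k}}{k!}\|\kappa^{(k)}\|^2, \tag{14}$$

where $\kappa^{(k)}=\operatorname{cum}(F,X,\dots,X)$ has $k$ copies of $X$.

Given $A$, the cumulant of order $l$ of $X$ is $\sum_ia_i^{\otimes l}\otimes\psi^N_{i,l}$. For $l\le2$ this does not depend on $A$, while $F$ is a function of $A$. The law of total cumulance [6] expresses a joint cumulant as the sum, over partitions of its arguments, of the joint cumulants of the conditional cumulants. Up to the order of the legs, it gives

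$$\kappa^{(k)}=\sum_\pi\sum_{i_0,\dots,i_r}\operatorname{cum}\big(a_{i_0}^{\otimes4},a_{i_1}^{\otimes l_1},\dots,a_{i_r}^{\otimes l_r}\big)\otimes\psi^N_{i_1,l_1}\otimes\dots\otimes\psi^N_{i_r,l_r}.$$

Here $\pi$ runs over the partitions of $\{1,\dots,k\}$ into blocks of sizes $l_1,\dots,l_r\ge3$. In particular $\kappa^{(1)}=\kappa^{(2)}=0$.

Apply Lemma 1 with $m=\ell=k+4$. Now $p$ is the number of distinct indices among $i_0,\dots,i_r$, and $\sum_{i_0,\dots,i_r}n^{-p}\le(r+1)^{r+1}$. There are at most $k^k$ partitions. By (c), the product of the norms of the source cumulants is at most $\theta^{1/2}(\sigma^4n/D^{C_0})^{k/4}$. Hence, with an absolute constant $C$,

$$\sigma^{-k}\|\kappa^{(k)}\|\le k^{Ck}D^{-C_0k/4}\theta^{1/2}\le2^{-k}\theta^{1/2}$$

once $C_0$ is large enough. Substituting in (14) proves (11). □

## 3. Threshold results

### 3.1. Sources with finite memory

We say that the sources have *memory $T$* in either of two cases.

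- They are stationary, and $(s_i(t))_{t\le0}$ is independent of $(s_i(t))_{t>T}$. The energy $e_{i,k}$ of source $i$ is then defined by (1).
- They consist of independent, identically distributed frames of length $T$, with common known boundaries. Then $e_{i,k}$ is $1/T$ times the squared norm of the cumulant tensor of a frame.

Both $T$ and the laws may depend on $n$. Put $e_k=\max_ie_{i,k}$ and $N_k=n^{k/2}/e_k$.

**Theorem 3.** *Let the sources in* (2) *have memory $T$, and suppose that:*

(a) *for each $k$, the energies $e_{1,k},\dots,e_{n,k}$ agree within a factor that depends only on $k$;*

(b) *$\min_kN_k$ has exponent $\nu$, in the sense that $N_k\ge n^{\nu-o(1)}$ for every fixed $k\ge3$, and for every $\varepsilon>0$ some fixed $d\ge3$ has $N_d\le n^{\nu+\varepsilon}$ for large $n$;*

(c) *$T\le n^{\nu'}$ for some fixed $\nu'<\nu$.*

*Then the following hold for every fixed $\varepsilon>0$ as $n\to\infty$.*

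(i) *If $N\ge n^{\nu+\varepsilon}$, there is a polynomial-time algorithm, given $T$ and the source cumulants of one fixed order, that recovers all columns of any orthogonal $A$ up to order and sign. With probability at least $1-1/n$, every error is at most $n^{-c}$. If the sources share one law, some polynomial $f$ of bounded degree also has $E\|f-F\|^2=o(n)$.*

(ii) *If $N\le n^{\nu-\varepsilon}$ and conditions* (a) *and* (b) *of Theorem 2 hold with fixed $\sigma$, then all polynomials $f$ of any fixed degree satisfy $E\|f-F\|^2\ge E\|F-EF\|^2-o(1)$.*

**Proof.** We may assume that $\varepsilon<\min(1,\nu-\nu')$.

For (i), choose $d$ with $N_d\le n^{\nu+\varepsilon/5}$. In the frame case, use the frames as segments. In the stationary case, use segments of length $L=2dT$ separated by gaps of $T$ samples. In both cases there are $M\ge cN/L$ independent segments.

In the stationary case, a nonzero cumulant of order $d$ involves times that span at most $(d-1)T$. Counting translates gives, in both cases,

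$$\|\psi_{i,k}\|^2\le Le_k,\qquad\|\psi_{i,d}\|^2\ge Le_{i,d}/2 .$$

Condition (a) of Theorem 1 therefore holds with $M_0=n^{\nu-\varepsilon/5}/L$, which is at least one for large $n$.

Fix $i$, and take $\gamma=\|\psi_{i,d}\|$ and $K=\psi_{i,d}/\gamma$. Comparability of the energies gives condition (b) of Theorem 1. We have $n^{d/2}/\gamma^2\le Cn^{\nu+\varepsilon/5}/L$, so (7) gives $\chi\le Cn^{2\varepsilon/5}$. Consequently

$$\frac{M\gamma^2}{\chi n^{d/2}}\ge cn^{2\varepsilon/5},$$

and Theorem 1 applies with $\varepsilon/6$ in place of $\varepsilon$.

Run the algorithm for each $i$. Among outputs whose inner products exceed $1/2$ in absolute value, keep only one. A union bound proves the recovery statement. For a common law all $\beta_i$ equal one, and (10) shows that $f=\hat F$ has error $o(n)$.

For (ii), note that $\|\psi^N_{i,k}\|^2\le(N+T)e_k$. For fixed $D$ this gives $\theta\le C\max_{3\le k\le D}(N+T)/N_k\to0$, and Theorem 2 applies. □

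### 3.2. Thresholds for artificial signals

In the following examples the sources are independent copies of $(s'+\zeta)/\sqrt2$, where $\zeta$ is standard Gaussian white noise. Let $T\asymp n^\alpha$. Let $g(t)$ be the sum of the last $T$ values of another Gaussian white noise, normalized to unit variance.

1. **Independent samples.** The $s'(t)$ are independent, with a fixed standardized sub-Gaussian law. Its first nonzero cumulant beyond the second has order $k_0$. Here $T=1$.
2. **Randomized signs.** The signal $s'(t)$ is $g(t)$ times an independent random sign. This is a finite-memory version of the test signal in [22].
3. **Hermite rank $q\ge2$.** Fix a function $\varrho$ with $|\varrho|\le1$ that is orthogonal, under the Gaussian density $\varphi$, to the Hermite polynomials $\mathrm{He}_0,\dots,\mathrm{He}_{q-1}$ but not to $\mathrm{He}_q$. Put $b(t)=\operatorname{sign}g(t)$. Given $b$, draw the $s'(t)$ independently from the densities $\varphi(z)(1+b(t)\varrho(z))$.
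4. **Walsh codes.** Here $T$ is a power of two. Each frame of $s'$ is a uniformly chosen row of the $T\times T$ Walsh–Hadamard matrix, times a random sign.

In examples 2 and 3 the marginals are exactly Gaussian. In example 3, the autocovariance of $G(s')$ at a nonzero lag is $r(\tau)(\int G\varrho\varphi)^2$, where $r(\tau)=E\{b(t)b(t-\tau)\}$. In example 4 any two samples are independent, so this autocovariance vanishes for every $G$ and every nonzero lag.

**Corollary 1.** *Theorem 3 applies to these signals with the thresholds below. Its part* (ii) *holds for all degrees up to $n^c$, where $c>0$ depends on $\varepsilon$ and on the example.*

| Signal | Range | Order $d$ | Threshold $n^\nu$ |
|---|---|---|---|
| Independent samples | $T=1$ | $k_0$ | $n^{k_0/2}$ |
| Randomized signs | $0<\alpha<1$ | $4$ | $n^2/T$ |
| Hermite rank $q$ | $0<\alpha<q/2$ | $2q$ | $n^q/T$ |
| Walsh codes | $0<\alpha<1/2$ | $4$ | $n^2/T^2$ |

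**Proof.** Adding $\zeta$ and rescaling multiplies $e_k$ by $2^{-k}$, so we compute with $s'$. We show that

$$e_k=0\ \ (3\le k<d),\qquad e_d\asymp V,\qquad e_k\le k^{Ck}V\Lambda^{k-d}\ \ (k\ge d), \tag{15}$$

where $(V,\Lambda)$ equals $(1,1)$, $(T,T^{1/2})$, $(T,T^{1/q})$ and $(T^2,T)$, respectively.

All marginals are sub-Gaussian, so each cumulant of order $k$ is at most $k^{Ck}$ in absolute value. This settles example 1.

In example 3,

$$E\exp\big(\langle z,s'\rangle-\|z\|^2/2\big)=E\prod_t\big(1+b(t)\Phi(z_t)\big),\qquad\Phi(z)=\sum_{j\ge q}\frac{z^j}{j!}\int\varrho\,\mathrm{He}_j\,\varphi .$$

Take logarithms and use $Eb(t)=0$. A cumulant of order at least three vanishes unless it involves at least two distinct times, each at least $q$ times. There are at most $k^{Ck}T^{k/q-1}$ such lag patterns compatible with memory $T$.

The cumulant with $q$ copies each of $s'(0)$ and $s'(\tau)$ is $r(\tau)(\int\varrho\,\mathrm{He}_q\,\varphi)^2$. Here $r(\tau)=\frac2\pi\arcsin(1-|\tau|/T)$ for $|\tau|\le T$. This proves (15).

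In example 2, every time must occur an even number of times, and the marginals are Gaussian. The same count applies with $q=2$. The cumulant of $s'(0),s'(0),s'(\tau),s'(\tau)$ is $2(1-|\tau|/T)^2$ for $0<|\tau|\le T$.

In example 4, odd moments vanish. Orthogonality of the rows shows that the moment tensor of even order $k$ has squared norm $T^{k-1}$. The moment–cumulant formula then gives $e_k\le k^{Ck}T^{k-2}$. The fourth cumulant tensor has norm at least $T^{3/2}-3T$, so $e_4\asymp T^2$.

In the stated ranges, $\Lambda$ is polynomially smaller than $\sqrt n$, and $T$ is polynomially smaller than $n^{d/2}/V$. Thus (15) gives the hypotheses of Theorem 3 with $n^\nu\asymp n^{d/2}/V$. It also gives

$$\theta\le\frac{N+T}{n^\nu}\,D^{Cd}\max_{k\ge d}\Big(\frac{D^C\Lambda}{\sqrt n}\Big)^{k-d}.$$

This tends to zero when $N\le n^{\nu-\varepsilon}$ and $D\le n^c$ with $c$ small enough. □

The gain in examples 2–4 requires more than one lag. Suppose that the data were independent copies of the pair $(x(t),x(t-\tau))$. The energies would then vanish for $3\le k<d$ and be at most $k^{Ck}$ otherwise. By Theorem 2, polynomials of bounded degree would fail with $n^{d/2-\varepsilon}$ samples, whichever lag was used.

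## 4. Concluding remarks

Under the conditions of Theorem 3, the value of nonlinear temporal structure for separation is measured by the polyspectral energies in (1). A statistic that attains the optimal low-degree exponent weights the lagged cumulants of one order by their values in the sources. The examples show that both choices left to the user in [22] matter in high dimension. The order at which the dependence appears fixes the power of $n$, and combining many lags can divide it by a power of the memory.

The results have several limits. They determine the exponent and leave factors $n^{o(1)}$ open. The lower bound concerns polynomial estimators and needs a Gaussian component in the sources. The algorithm needs exact whitening and a template. Its running time is a polynomial of high degree, and we have not tested it numerically. It remains open whether a practical fixed-point iteration reaches the same threshold, and how many more samples are needed when the template must be learned.

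## References

[1] A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156 (2023).

[2] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, E. Moulines, A blind source separation technique using second-order statistics, IEEE Transactions on Signal Processing 45 (2) (1997) 434–444.

[3] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V.D. Calhoun, From quadratic to linear sample complexity in multi-environment independent component analysis, arXiv:2611.06228 (2026).

[4] B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, European Journal of Combinatorics 1 (1980) 311–316.

[5] B. Bollobás, The isoperimetric number of random regular graphs, European Journal of Combinatorics 9 (1988) 241–244.

[6] D.R. Brillinger, The calculation of cumulants via conditioning, Annals of the Institute of Statistical Mathematics 21 (1969) 215–218.

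[7] B. Collins, S. Matsumoto, Weingarten calculus via orthogonality relations: new applications, ALEA 14 (2017) 631–656.

[8] P. Comon, Independent component analysis, a new concept?, Signal Processing 36 (1994) 287–314.

[9] E. Cornacchia, D. Mikulincer, E. Mossel, The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently, arXiv:2605.10237 (2026).

[10] A. Damian, L. Pillaud-Vivien, J.D. Lee, J. Bruna, Computational-statistical gaps in Gaussian single-index models, arXiv:2403.05529 (2024).

[11] J. Ding, S.B. Hopkins, D. Steurer, Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks, Advances in Neural Information Processing Systems 33 (2020).

[12] R. Dudeja, D. Hsu, Statistical-computational trade-offs in tensor PCA and related problems via communication complexity, arXiv:2204.07526 (2022).

[13] I.J. Good, A new formula for cumulants, Mathematical Proceedings of the Cambridge Philosophical Society 78 (1975) 333–337.

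[14] A. Hyvärinen, Blind source separation by nonstationarity of variance: a cumulant-based approach, IEEE Transactions on Neural Networks 12 (6) (2001) 1471–1474.

[15] D. Kunisky, C. Moore, A.S. Wein, Tensor cumulants for statistical inference on invariant distributions, IEEE Symposium on Foundations of Computer Science (2024).

[16] C. Mao, A.S. Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081 (2021).

[17] M. Matilainen, K. Nordhausen, H. Oja, New independent component analysis tools for time series, Statistics and Probability Letters 105 (2015) 80–87.

[18] A. Moitra, A.S. Wein, Spectral methods from tensor networks, ACM Symposium on Theory of Computing (2019).

[19] D.-T. Pham, J.-F. Cardoso, Blind separation of instantaneous mixtures of nonstationary sources, IEEE Transactions on Signal Processing 49 (9) (2001) 1837–1848.

[20] T. Schramm, D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, Conference on Learning Theory (2017), arXiv:1706.08672.

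[21] T. Schramm, A.S. Wein, Computational barriers to estimation from low-degree polynomials, Annals of Statistics 50 (3) (2022) 1833–1858.

[22] Z. Shi, C. Zhang, Fast nonlinear autocorrelation algorithm for source separation, Pattern Recognition 42 (2009) 1732–1741.
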